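# A short proof that two families of knapsack facets are weak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra, Shim and Steffy showed that deleting a facet $\xi t\le 1$ of the master knapsack polytope does the most harm when the objective is $\xi$ itself. They also bounded the resulting LP-relaxation gap for two families of $1/n$-facets. We prove all three results by following a line segment from a point of the relaxation to an integer solution. No duality and no auxiliary facets are needed.

The two bounds become special cases of one inequality: if a knapsack facet satisfies $2\xi_j<\xi_{2j}$ for some $j\le n/2$, then its gap is at most $k(1-\xi_j)/(k-1)$, where $k=\lfloor n/j\rfloor$. It follows that every facet in either family has gap at most $1+2/n$. Thus both families are asymptotically weak, including the one that had been considered likely to be strong.

## 1 Introduction

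Given an objective $v\ge 0$, the *master knapsack problem* $K(n)$ asks for the maximum $z^{IP}(v)$ of $vt$ over the integer vectors $t$ satisfying

$$\sum_{i=1}^n i\,t_i=n,\qquad t\ge 0. \tag{1}$$

We call these vectors *solutions*, and think of $t_i$ as the number of items of size $i$. Their convex hull $P=P(K(n))$ is the *master knapsack polytope*. Its facets other than those defined by $t_i\ge0$, $i\ge2$, are the *knapsack facets*. As in [3], each is written $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$, and is identified with the vector $\xi$. The polytope $P$ is described by (1) and the knapsack facets.

Delete one knapsack facet $\xi$ from this description. Let $Q$ be the resulting polytope, and let $z^{LP(\xi)}(v)$ be the maximum of $vt$ over $Q$. The *LP-relaxation gap* of $\xi$ is

$$\operatorname{gap}(\xi)=\max_{v\ge0,\ v\ne0}\ \frac{z^{LP(\xi)}(v)}{z^{IP}(v)}.$$

A facet is considered *weak* when its gap is close to one. Worst case comparisons of this kind were developed by Goemans [4] for the traveling salesman problem, and were applied to knapsack facets by Shim, Chopra and Cao [6].

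Our subject is the worst case analysis of Chopra, Shim and Steffy [3, Section 5], which contains the three results proved in that paper. Their *gradient lemma* (Lemma 5.1) states that $\operatorname{gap}(\xi)=z^{LP(\xi)}(\xi)$. Its proof uses strong duality, complementary slackness and a chain of estimates on the dual multipliers. Their Theorems 5.2 and 5.3 bound the gaps of two families of facets due to Aráoz et al. [2]. Each family is handled by its own domination argument, and the first argument relies on an auxiliary facet of $P$. We obtain the lemma by one convex combination, and both theorems by a second one.

Two earlier ideas enter the proofs. Scaling a relaxation until it fits inside the integer hull underlies the work of Goemans [4] on polyhedra of blocking type. Our proof of the gradient lemma adapts that idea by shrinking toward a solution in place of the origin. Merging and splitting items of a solution is the classical argument behind the facet characterizations of Gomory [5] and Aráoz [1]. The general bound in Theorem 3.2 is, to our knowledge, new.

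Section 2 describes the two families. Section 3 contains the proofs, Section 4 compares the bounds with the earlier ones, and Section 5 concludes.

## 2 Knapsack facets

### 2.1 Non-negativity of the coefficients

Every knapsack facet satisfies $\xi\ge0$. This is well known [1], and we recall the reason. Let $i\ge2$. Since the facet is not the one defined by $t_i\ge0$, it contains a solution with $t_i\ge1$. Splitting an item of size $i$ into items of size one gives a solution of value $1-\xi_i$. This value is at most one, so $\xi_i\ge0$.

### 2.2 $1/n$-facets

The two families of Aráoz et al. [2] are specified in [3, Section 2.2] by the positions at which their coefficients increase. We list the coefficients themselves.

The *first family* has a parameter $q$ with $2\le q\le n/4$, and

$$\xi_i=\begin{cases}0 & \text{for } i<q,\\ i/n & \text{for } q\le i\le n-q,\\ 1& \text{for } i>n-q.\end{cases} \tag{2}$$

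The *second family* has $2\le q\le n/2$ for even $n$ and $2\le q\le (n-2)/3$ for odd $n$, and

$$\xi_i=\begin{cases}2\lfloor i/2\rfloor/n & \text{for } i<q,\\ i/n & \text{for } q\le i\le n-q,\\ 1-2\lfloor (n-i)/2\rfloor/n& \text{for } i>n-q.\end{cases} \tag{3}$$

The value $q=1$ would only reproduce the equation in (1), so it gives no facet. Every member of the second family has $\xi_2=2/n$.

## 3 Worst case analysis

Fix a knapsack facet $\xi$, write $e_i$ for the $i$th unit vector, and put

$$\gamma=z^{LP(\xi)}(\xi)=\max_{t\in Q}\xi t .$$

We have $\gamma\ge1$ because $e_n\in Q$. All that we use about $Q$ is that it is a convex set of non-negative vectors with

$$P=\{t\in Q:\ \xi t\le1\}. \tag{4}$$

### 3.1 Gradient lemma

**Lemma 3.1** ([3, Lemma 5.1]) *Every knapsack facet $\xi$ satisfies $\operatorname{gap}(\xi)=z^{LP(\xi)}(\xi)$.*

**Proof.** For $t\in Q$, let

$$u=\frac1\gamma\,t+\Bigl(1-\frac1\gamma\Bigr)ne_1 .$$

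Since $ne_1$ is a solution, $u\in Q$ by convexity. Since $\xi_1=0$, we have $\xi u=\xi t/\gamma\le1$, so $u\in P$ by (4). As $t\le\gamma u$, every $v\ge0$ satisfies

$$vt\le\gamma\, vu\le\gamma\, z^{IP}(v).$$

Hence $z^{LP(\xi)}(v)\le\gamma\, z^{IP}(v)$. Equality holds for $v=\xi\ge0$, because $z^{IP}(\xi)=1$. □

### 3.2 A bound from two coefficients

**Theorem 3.2** *Let $\xi$ be a knapsack facet with $2\xi_j<\xi_{2j}$ for some index $j\le n/2$, and let $k=\lfloor n/j\rfloor$. Then*

$$\operatorname{gap}(\xi)\le\frac{k}{k-1}\,(1-\xi_j).$$

**Proof.** A solution with two items of size $j$ is not on the facet, since merging them gives a solution of larger $\xi$-value. The facet is the convex hull of the solutions on it, so all of its points have $j$th coordinate at most one.

The solution $s=ke_j+(n-kj)e_1$ has $s_j=k\ge2$, so its value $\sigma=\xi s=k\xi_j$ is less than one. Choose $t\in Q$ with $\xi t=\gamma$. The point

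$$u=\frac{(1-\sigma)\,t+(\gamma-1)\,s}{\gamma-\sigma}$$

lies on the segment from $t$ to $s$ and satisfies $\xi u=1$. By (4) it lies on the facet. Since $t_j\ge0$,

$$1\ \ge\ u_j\ \ge\ \frac{(\gamma-1)\,k}{\gamma-k\xi_j}.$$

This rearranges to $(k-1)\gamma\le k(1-\xi_j)$, and $\gamma$ is the gap by Lemma 3.1. □

### 3.3 The LP-relaxation gap of a $1/n$-facet

It remains to choose $j$. For $j=1$ we have $k=n$ and $\xi_j=0$, so every knapsack facet with $\xi_2>0$ satisfies

$$\operatorname{gap}(\xi)\le\frac{n}{n-1}=1+\frac1{n-1}. \tag{5}$$

The next two theorems contain Theorems 5.2 and 5.3 of [3], respectively.

**Theorem 3.3** *Every facet $\xi$ of the first family satisfies*

$$\operatorname{gap}(\xi)\le1+\frac2n\qquad\text{and}\qquad \operatorname{gap}(\xi)<1+\frac qn\le1+\frac14 .$$

**Proof.** If $q=2$, then $\xi_2>0$, and (5) gives $\operatorname{gap}(\xi)\le 1+1/(n-1)<1+2/n$.

If $q\ge3$, then $n\ge12$. Take $j=\lfloor (n-1)/2\rfloor$, so that $k=2$ and $q\le j\le n-q<2j<n$. By (2), $2\xi_j=2j/n<1=\xi_{2j}$, and Theorem 3.2 gives

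$$\operatorname{gap}(\xi)\le 2\Bigl(1-\frac jn\Bigr)\le1+\frac2n<1+\frac qn .$$

Finally, $q/n\le1/4$ by the definition of the family. □

**Theorem 3.4** *Every facet $\xi$ of the second family satisfies*

$$\operatorname{gap}(\xi)\le1+\frac1{n-1}\le1+\frac1{n-q+1}\le1+\frac2{n+2}.$$

**Proof.** The first inequality is (5), since $\xi_2=2/n$. The other two follow from $2\le q\le n/2$. □

## 4 Remarks

**Comparison with the earlier bounds.** For the first family, the bound $1+q/n$ of [3] can be as large as $5/4$ for arbitrarily large $n$. Together with a shooting experiment, this led to the suggestion there that the family is likely to be strong. Theorem 3.3 shows that its gaps tend to one, uniformly in $q$. This does not conflict with the experiment, which measures the angle that a facet subtends and not the depth to which it cuts.

The proof in [3] passes through the estimate $1+(q-1)/n$. This is slightly smaller than (5) for $q=2$, equal to $1+2/n$ for $q=3$, and larger than $1+2/n$ for every $q\ge4$. For the second family, our bound agrees with that of [3] when $q=2$ and is smaller when $q\ge3$.

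**A case of equality.** For $n=4$, the polytope $P$ is the tetrahedron with vertices $4e_1$, $2e_2$, $e_1+e_3$ and $e_4$. Its only knapsack facet is $\xi=(0,\frac12,1,1)$, which belongs to the second family. Deleting it admits the point $\frac43e_3$, so equality holds in (5). We do not claim that the bounds are attained for large $n$.

## 5 Conclusion

The gradient lemma and both gap bounds of [3] follow from convexity and from the observation that two items can be merged into one. A single strict inequality $2\xi_j<\xi_{2j}$ limits how far the relaxation can extend beyond a knapsack facet. For the two families of $1/n$-facets of Aráoz et al., this limit gives a gap of at most $1+2/n$.
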